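# Ordinal Policy Updates Solve Every MDP in Polynomially Many Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized policy updates improve a policy without following the gradient of an objective. Some of them, such as argmax actor-critic, use nothing but the order in which the critic ranks actions. Known bounds on the number of such updates either grow with the effective horizon or are superpolynomial in the number of states. We show that this limitation disappears when the sampling distribution is chosen adaptively. We construct a deterministic rule that is told only which actions have positive advantage, and that makes only improving switches. It reaches an exactly optimal policy after $O(S^4A\log A)$ switches in every discounted MDP with $S$ states and $A$ actions, whatever the rewards, transitions and discount factor. For the large-step limit of argmax actor-critic, where only the state can be chosen, we obtain a polynomial bound for each fixed $A$ and a quasi-polynomial bound in general. The results extend to erroneous critics, softmax policies and turn-based stochastic games. Our bounds count updates and policy evaluations. Choosing the next update may be computationally expensive, although for rational MDPs a randomized version of the first rule runs in polynomial time with an NP oracle.

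## 1 Introduction

A policy optimization method has to decide where to update the policy and in which direction. Kumar et al. [1] separated these decisions in their family of *generalized policy updates*. Their convergence theorem rests on an ordinal principle: an update improves a softmax policy if it respects the ranking of the Q-values. The theorem keeps the state distribution fixed and gives no rate, while their experiments show that this distribution strongly affects speed. This raises the question of how short the path to an optimal policy can be when the actor sees only rankings but chooses freely where to update.

We ask for three properties at once:

1. Ordinality: the actor sees no rewards, transitions or values, only comparisons between actions at the same state.
2. Monotonicity: no update decreases the value of any state.
3. Efficiency: the number of updates is polynomial in the numbers of states and actions, and depends on nothing else.

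An actor that knows an optimal policy can reach the optimal value with at most $S$ improving switches. The difficulty is that an ordinal actor does not know which improving switches to take, and it can learn more only by making irreversible improvements.

Howard's policy iteration has the first two properties. It takes $O(SAH\log(2H))$ iterations, where $H=1/(1-\gamma)$ [3; 4], and it takes exponentially many when $H$ is unrestricted [6; 7]. To our knowledge, the best horizon-independent bounds for ordinal rules are exponential in $S$ for deterministic rules [11; 12] and of the form $\exp(\tilde O(\sqrt S))$ for randomized rules [13; 14].

In this paper we show that the three properties are compatible. Our contributions are as follows:

1. We give a combinatorial condition under which an adaptive sampling distribution makes an ordinal update converge quickly, even if the critic is sometimes wrong (Theorem 1).
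2. We deduce that the signs of the advantages suffice to solve every MDP with $O(S^4A\log A)$ improving switches (Theorem 2).
3. We prove that the greedy actions alone suffice with $O(S^{A+2})$ switches for fixed $A$, and with $(SA)^{O(\log S)}$ switches in general (Theorem 3).

The rule lets all MDPs that fit the past comparisons vote on what the critic will say at each policy. The resulting forecast need not describe any MDP. We prove that it nevertheless contains a short improving path, which ends at a predicted optimum or at a policy where the vote is divided. Following this path either solves the problem or refutes a large share of the voters. Up to ordinal equivalence there are only $2^{\mathrm{poly}(S,A)}$ voters.

## 2 Background

We consider an MDP $\mathcal M=(\mathcal S,\mathcal A,\mathcal P,r,\gamma)$ with $S\ge2$ states, $A\ge 2$ actions, real rewards and $\gamma\in[0,1)$. A policy $\pi$ has value functions $V^\pi$ and $Q^\pi$. We write

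$$\mathrm{Adv}^\pi(s,a)=Q^\pi(s,a)-V^\pi(s),\qquad J(\pi)=\sum_s V^\pi(s).$$

Policies are deterministic unless stated otherwise. We identify $\pi$ with the set of pairs $\{(s,\pi(s))\}$. For a pair $i=(s,a)$, the policy $\pi[i]$ is obtained by *switching* the action at $s$ to $a$.

We use two standard consequences of the monotonicity and contraction of Bellman operators.

**(F1)** If $\mathrm{Adv}^\pi(i)>0$, then $V^{\pi[i]}\ge V^\pi$ and $J(\pi[i])>J(\pi)$.

**(F2)** If $\mathrm{Adv}^\pi(i)\le0$ for every pair $i$ of a policy $w$, then $V^w\le V^\pi$.

## 3 Ordinal Policy Update Rules

For a tabular softmax policy $\pi_\theta$, the generalized update of [1] at state $s$ is

$$\theta(s,\cdot)\leftarrow\theta(s,\cdot)+\alpha\, d(s)\sum_a d(a|s)\,g_\theta(s,a)\,M(s,a). \tag{1}$$

Here $d(s)$ and $d(a|s)$ are sampling distributions, $g_\theta$ is a gradient term and $M$ is a magnitude. Take $g_\theta=\nabla_\theta\log\pi_\theta(a|s)$, let $M$ take values in $\{0,1\}$, and concentrate $d$ on one pair $(s,a)$. As $\alpha\to\infty$, the update switches $s$ to $a$ if $M(s,a)=1$, and otherwise does nothing. We work in this limit, and return to finite steps in Section 5.1.

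The actor then learns from the critic only the set of pairs with $M=1$, which we call the *report*. We study two types of report:

$$f^{\rm sign}_{\mathcal M}(\pi)=\{(s,a):\mathrm{Adv}^\pi(s,a)>0\},$$

$$f^{\rm arg}_{\mathcal M}(\pi)=\{(s,a)\in f^{\rm sign}_{\mathcal M}(\pi): a\text{ is the first maximizer of }Q^\pi(s,\cdot)\}.$$

Either report is empty exactly when $\pi$ is optimal, and neither contains a pair of $\pi$.

An *ordinal rule* knows only $\mathcal S$ and $\mathcal A$. In each iteration it receives the report at its current policy. It then makes one switch from that report or leaves the policy unchanged. Its choice may depend on earlier reports. By (F1), every ordinal rule is monotone when the reports are correct.

## 4 Conditions for Fast Convergence

Fix a type of report. We call the map $\pi\mapsto f_{\mathcal M}(\pi)$ the *table* of $\mathcal M$. Let $\mathcal F$ be the set of tables of all MDPs on $\mathcal S\times\mathcal A$, over all discount factors. Although a table has $A^S$ entries, there are few tables.

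**Lemma 1.** *The signs of all differences $Q^\pi(s,a)-Q^\pi(s,b)$, taken over all $\pi,s,a,b$, form at most*

$$K=(8eA^{S+1})^{SA(S+1)}$$

*distinct patterns as the MDP varies. Hence $|\mathcal F|\le K$, where $\log K=O(S^3A\log A)$.*

All proofs are in the appendix. The next two definitions describe the predictions that the rule works with.

**Definition 1.** *A* forecast *$h$ assigns reports to some of the policies. It is* $c$-consistent *if, for every set of at most $c$ policies where $h$ is defined, some MDP has the reports given by $h$ at all of them.*

*An* $h$-path *is a sequence of switches $u\to u[i]$ with $i\in h(u)$. A policy $u$ is an* endpoint *if $h(u)$ is undefined or empty.*

**Definition 2.** *Let $c\ge2$ be an integer. A type of report is* $(c,D)$-navigable *if, for every $c$-consistent forecast $h$ and every policy $\pi$, some $h$-path of at most $D$ switches leads from $\pi$ to an endpoint.*

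Navigability is stronger than the existence of short paths in each MDP, because different parts of a forecast may come from different MDPs.

**The consensus rule** has parameters $c$ and $\beta\in\{0,\frac12\}$. It gives each table in $\mathcal F$ weight 1 and repeats the following round.

1. *Vote.* Set $h(u)=y$ if the tables with $f(u)=y$ carry more than a $1-1/c$ share of the total weight. If no report $y$ qualifies, leave $h(u)$ undefined.
2. *Plan.* Choose a shortest $h$-path from the current policy to an endpoint.
3. *Act.* In each iteration, read the report $y$ at the current policy $u$.
   - If $h(u)=y$, make the next switch of the path, or stay at $u$ if the path has ended.
   - Otherwise, multiply by $\beta$ the weight of every table with $f(u)\ne y$, and begin a new round. We call such an iteration a *surprise*. This includes the case where $h(u)$ is undefined.

The rule is computable, since membership in $\mathcal F$ is expressible in the existential theory of the reals.

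**Theorem 1.** *Suppose the type of report is $(c,D)$-navigable. The following hold for every MDP and every initial policy.*

*(a) With correct reports and $\beta=0$, the consensus rule reaches an optimal policy, and its number of switches is at most*

$$D\left(1+\frac{\ln K}{\ln\frac{c}{c-1}}\right)\le D(1+c\ln K).$$

*(b) Suppose that at most $E$ reports are arbitrarily wrong, where $E$ is unknown to the rule. With $\beta=\frac12$, the number of iterations in the entire run at which the policy is not optimal is at most*

$$(D+1)\big(1+2c(\ln K+E)\big)+E.$$

In part (a), a new policy evaluation is needed only after a switch. The number of evaluations therefore exceeds the number of switches by at most one.

### 4.1 Sign Actor-Critic

Our first instance uses the magnitude $M(s,a)=\mathbb 1[\mathrm{Adv}^\pi(s,a)>0]$, the binary filter also used in [27]. The rule chooses both $d(s)$ and $d(a|s)$.

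**Lemma 2.** *Sign reports are $(2,S)$-navigable.*

A simple majority vote is thus enough, and Theorem 1 gives our main result.

**Theorem 2.** *For all $S$ and $A$ there is a deterministic ordinal rule with the following property. In every discounted MDP and from every initial policy, it uses only sign reports and reaches an optimal policy after at most*

$$S(1+\log_2K)=O(S^4A\log A)$$

*improving switches. There is also a deterministic rule that, if at most $E$ reports are wrong, spends $O(S^4A\log A+SE)$ iterations at non-optimal policies.*

For fixed $S$, the dependence on $A$ is optimal among deterministic rules up to the logarithm. To see this, let every action be a self-loop. At each state, assign the rewards $1,\dots,A$ to the actions in the order in which the rule first uses them. The sign report is then always the set of unused actions, so the rule needs $S(A-1)$ switches.

### 4.2 Argmax Actor-Critic

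Our second instance is the large-step limit of argmax actor-critic (AAC) [1]. The critic reveals only a greedy action at each improvable state, and the rule controls only $d(s)$. An optimal action can now be improving without being offered, so even the existence of short paths requires an argument.

**Lemma 3.** *Let $j=\lceil\log_2(SA)\rceil$. Argmax reports are $(c,D)$-navigable for both of the following choices:*

*(a) $c=A$ and $D=\binom{S+A-1}{S}-1$;*

*(b) $c=SA(2S+1)^{j-1}$ and $D=(2S+1)^j-1$.*

Theorem 1 now gives the following.

**Theorem 3.** *The state distribution of large-step AAC can be chosen deterministically, from past and present argmax reports alone, so that every discounted MDP is solved after at most*

$$\min\left\{\binom{S+A-1}{S}(1+A\ln K),\ \ (SA)^{O(\log S)}\right\}$$

*switches. For fixed $A$ this is $O(S^{A+2})$. In particular, it is $O(S^4)$ for two actions.*

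Switching every improvable state at once is Howard's algorithm, which takes exponentially many iterations in the size of the MDP [6; 7]. Changing only the state distribution therefore reduces the worst case from exponential to quasi-polynomial.

## 5 Further Results

### 5.1 Softmax Policies

The bounds carry over to finite parameters. For a deterministic policy $\sigma$ and $L>0$, let $\theta_\sigma(s,a)=L\cdot\mathbb 1[a=\sigma(s)]$.

**Proposition 1.** *Let the rewards lie in $[0,1]$, let $\epsilon\in(0,1)$, and set $L=\ln(AH^2/\epsilon)$. Let $T$ be the bound on switches in Theorem 2 or Theorem 3. Starting from any $\theta_\sigma$, at most $T$ updates of the form*

$$\theta\leftarrow\theta+L\big(\nabla_\theta\log\pi_\theta(b|s)-\nabla_\theta\log\pi_\theta(a|s)\big),\qquad Q^{\pi_\theta}(s,b)>Q^{\pi_\theta}(s,a), \tag{2}$$

*give $\|V^*-V^{\pi_\theta}\|_\infty\le\epsilon$. The updates are monotone and are chosen from within-state rankings of Q-values alone.*

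*If each update may change $\theta$ by at most $\alpha$ in $\ell_1$ norm, then $T\lceil2L/\alpha\rceil$ monotone updates suffice.*

Update (2) is an instance of (1) with magnitudes $\pm1$. With two actions it is order-preserving in the sense of [1]. The horizon and the accuracy enter only through the step size $L$.

### 5.2 Stochastic Games

In a turn-based stochastic game, a known subset of the states is controlled by a minimizer. A policy of the maximizer is evaluated against a best response, and its reports are defined from the resulting Q-values.

**Proposition 2.** *The bounds of Theorems 2 and 3 hold for the maximizer in every discounted turn-based stochastic game with $S$ states and $A$ actions per state.*

### 5.3 Computing the Updates

The consensus rule as stated enumerates $\mathcal F$. It can instead consult a small random ensemble of MDPs that fit the past reports. Sampling this ensemble is then the only step not known to take polynomial time.

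**Proposition 3.** *Consider rational MDPs with explicit descriptions of a known length of $\ell$ bits. Suppose that sign reports also indicate which advantages are zero. There is a randomized ordinal rule that reaches an optimal policy after $O(S\ell)$ switches in expectation, and that runs in expected time polynomial in $\ell$ given an NP oracle.*

Consequently, a lower bound on switches that is superpolynomial in $\ell$, and holds for all efficient randomized rules with this feedback, would imply $\mathrm P\ne\mathrm{NP}$.

## 6 Related Work

The update family and AAC are due to Kumar et al. [1]. At finite step sizes the AAC update can decrease the value [25], which is why Section 5.1 uses a pairwise update. Softmax policy gradient can need exponentially many iterations [2]. Finite-termination bounds that are polynomial in the horizon are known for policy iteration [3; 4] and for a dual-averaged variant [5]. When the numerical model is given, linear programming methods depend only logarithmically on the horizon [26], but they do not apply to ordinal feedback.

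Superpolynomial lower bounds are known for many specific switching rules, including randomized and history-dependent ones [6; 8; 9]. Disser et al. [10] prove such bounds for classes of ranking-based rules with restricted memory. Theorem 2 shows that the restriction to ordinal information cannot by itself yield such a bound. The rules behind the earlier upper bounds [11; 12; 13; 14] are cheap to run, so our improvement over them concerns updates and evaluations, not running time.

For two actions and no ties, a table is a unique sink orientation of a cube, and Szabó and Welzl [15] characterize these orientations by a condition on pairs of vertices. Foniok et al. [16] count the orientations that arise from linear complementarity problems by counting sign patterns, and Lemma 1 follows the same method. Weber and Widmer [17] show that realizability reduces query complexity within a special family of orientations. Chen, Li and Yannakakis [23] find approximate fixed points of contractions with polynomially many queries, likewise without a polynomial time bound. Their queries may be placed anywhere, whereas our actor is confined to an improving path.

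Our voting scheme is the halving and weighted majority method [18; 19]. Its combination with small certificates of inconsistency comes from exact learning [20], and the sampled version is a form of query by committee [28]. Lemma 2 uses a facet recursion of the kind found in [13; 14], and Lemma 3(b) adapts the diameter argument of Kalai and Kleitman [21]. The new step is to show that short improving paths exist in forecasts that are only locally consistent. This is what lets an actor run the halving method while making only improving moves.

## 7 Conclusion

The signs of the advantages contain enough information to solve every discounted MDP monotonically, in a number of updates that is polynomial in its dimensions alone. The freedom to choose the sampling distribution in a generalized policy update is enough to achieve this. We leave two questions open. The first is whether greedy reports admit a bound that is polynomial in $S$ and $A$ jointly. The second is whether a rule with polynomially many switches can choose them in polynomial time without an oracle.

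## A Appendix

### A.1 Proofs for Section 4

**Proof of Lemma 1.** We use Warren's bound in the form given in [22]: if $m\ge p$, then $m$ real polynomials of degree at most $q$ in $p$ variables take at most $(8eqm/p)^p$ sign patterns in $\{-,0,+\}^m$.

Take as variables the entries of $r$ and of $P=\gamma\mathcal P$, so that $p=SA(S+1)$. For a policy $\pi$ we have $V^\pi=(\mathrm{Id}-P_\pi)^{-1}r_\pi$. The determinant of $\mathrm{Id}-tP_\pi$ equals 1 at $t=0$ and does not vanish for $t\in[0,1]$, so it is positive at $t=1$. Hence $Q^\pi(s,a)-Q^\pi(s,b)$ has the sign of

$$\big(r(s,a)-r(s,b)\big)\det(\mathrm{Id}-P_\pi)+\big(P(\cdot|s,a)-P(\cdot|s,b)\big)^{\top}\mathrm{adj}(\mathrm{Id}-P_\pi)\,r_\pi .$$

This is a polynomial of degree at most $q=S+1$. There are $m=SA^{S+2}\ge p$ such polynomials, and $8eqm/p=8eA^{S+1}$. Their signs determine both types of table, because $V^\pi(s)=Q^\pi(s,\pi(s))$. □

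**Proof of Theorem 1.** In both parts the true table always has positive weight, so the vote is well defined. Since $c\ge2$, at most one report qualifies at each policy.

Each defined entry of $h$ is contradicted by less than a $1/c$ share of the weight. Any $c$ entries are therefore matched by a common table, so $h$ is $c$-consistent. By navigability, each round has at most $D$ switches.

Consider a surprise at $u$ with report $y$. We claim that the tables with $f(u)=y$ carry at most a $1-1/c$ share of the weight. If $h(u)$ is undefined, this holds by definition. If $h(u)$ is defined and differs from $y$, their share is less than $1/c\le1-1/c$. Each surprise therefore multiplies the total weight by at most $1-(1-\beta)/c$.

(a) The true table keeps weight 1. After $R$ surprises we have $1\le K(1-1/c)^R$, so $R\le\ln K/\ln\frac c{c-1}$. There are at most $R+1$ rounds, and hence at most $D(R+1)$ switches. The last round has no surprise, so it reaches an endpoint where the report is empty. That policy is optimal.

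(b) The true table keeps weight at least $2^{-E}$. Thus $2^{-E}\le K(1-\frac1{2c})^R$, which gives $R\le2c(\ln K+E)$. At most $D(R+1)+R$ iterations are switches or surprises. In every other iteration the report is empty, so either the policy is optimal or the report is one of the $E$ wrong ones. □

**Proof of Lemma 2.** Let $h$ be 2-consistent. For a set of pairs $I$, let $n(I)$ be the number of states that have at least two actions in $I$. We prove the following by induction on $|I|$.

> For every policy $\pi\subseteq I$, there is an $h$-path from $\pi$ that stays inside $I$, has at most $n(I)$ switches, and ends at a policy $u$ where $h(u)$ is undefined or disjoint from $I$.

The case $I=\mathcal S\times\mathcal A$ is the lemma.

If $h(\pi)$ is undefined or disjoint from $I$, the empty path works. This covers the base case $I=\pi$. Otherwise choose $i=(s,b)\in h(\pi)\cap I$, and note that $b\ne\pi(s)$. Define

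$$I^-=I\setminus\{i\},\qquad I^+=I\setminus\{(s,a):a\ne b\}.$$

Both sets are smaller than $I$. Also $n(I^-)\le n(I)$ and $n(I^+)=n(I)-1$.

By induction there is a path inside $I^-$ from $\pi$ to some $u^-$, and a path inside $I^+$ from $\pi[i]$ to some $u^+$. Prefix the second path with the switch $i$. Both paths now start at $\pi$ and have at most $n(I)$ switches.

If $h$ is undefined at $u^-$ or at $u^+$, we are done. Otherwise $h(u^-)\cap I^-=\emptyset$ and $h(u^+)\cap I^+=\emptyset$. Suppose that both reports meet $I$. Then $i\in h(u^-)$, and $h(u^+)$ contains a pair $i'=(s,a)\in I$ with $a\neq b$. Observe that $u^-[i]\subseteq I^+$ and $u^+[i']\subseteq I^-$.

By 2-consistency, some MDP matches $h$ at both $u^-$ and $u^+$. In that MDP, (F1) and (F2) give

$$J(u^-)<J(u^-[i])\le J(u^+)<J(u^+[i'])\le J(u^-).$$

This is a contradiction, so one of the two paths has the required property. □

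**Proof of Theorem 2.** Apply Theorem 1 with $c=2$ and $D=S$, and use Lemma 1. □

**Proof of Lemma 3.** Let $h$ be a $c$-consistent forecast of argmax reports. Fix a set $F$ of $n$ states. An *$F$-path* is an $h$-path that switches only states in $F$. Write $h_F(u)=h(u)\cap(F\times\mathcal A)$.

For $I\subseteq F\times\mathcal A$, call $u$ an *$(F,I)$-stop* if one of the following holds:

- $h(u)$ is undefined;
- $h_F(u)=\emptyset$;
- $h_F(u)\not\subseteq I$.

Suppose that $I$ contains the $n$ pairs of a policy $\pi$ over $F$. We claim that some $F$-path from $\pi$ reaches an $(F,I)$-stop in fewer than $T$ switches, in each of the following cases.

- **Case (a).** $I$ has at most $a\le A$ actions per state, $c\ge A$, and $T=\binom{n+a-1}{n}$.
- **Case (b).** $|I|<n+2^j$, $c\ge SA(2S+1)^{j-1}$, and $T=(2n+1)^j$.

The lemma follows by taking $F=\mathcal S$ and $I=\mathcal S\times\mathcal A$, for which the stops are exactly the endpoints.

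We use induction on $n+a$ in case (a) and on $n+j$ in case (b). If $n=0$ or $|I|=n$, then $\pi$ is itself a stop, because a report at $\pi$ contains no pair of $\pi$. This covers $a=1$ and $j=0$. For the inductive step, define $k$ and $T'$ as follows.

| Case | $k$ | $T'$ | Relation to $T$ |
|---|---|---|---|
| (a) | $\binom{n+a-2}{n}$ | $\binom{n+a-2}{n-1}$ | $k+T'=T$ |
| (b) | $(2n+1)^{j-1}$ | $(2n-1)^j$ | $2k+T'\le T$ |

Thus $k$ is the inductive bound for $a-1$ or $j-1$, and $T'$ is the inductive bound for $n-1$.

Assume, for a contradiction, that no $(F,I)$-stop is reachable from $\pi$ in fewer than $T$ switches. Reachability below always refers to $F$-paths. Let $R(u)$ be the set of pairs over $F$ used by policies reachable from $u$ in at most $k$ switches.

*Step 1: many pairs are reachable.* Let $u$ be reachable from $\pi$ in at most $T-k$ switches. By assumption, every policy $v$ reachable from $\pi$ in fewer than $T$ switches has $h_F(v)$ defined, nonempty and contained in $I$. Hence $R(u)\subseteq I$.

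If $v$ is reachable from $u$ in fewer than $k$ switches, then also $h_F(v)\subseteq R(u)$, by the definition of $R(u)$. So no $(F,R(u))$-stop is reachable from $u$ in fewer than $k$ switches. The induction hypothesis therefore implies:

- in case (a), $R(u)$ has $a$ actions at some state;
- in case (b), $|R(u)|\ge n+2^{j-1}$.

*Step 2: optimizing with one pair held fixed.* Let $i=(s,b)\in R(\pi)$. In at most $k$ switches we reach a policy that contains $i$ and whose pairs over $F$ lie in $I$. From there, apply the induction hypothesis to $F\setminus\{s\}$ and the pairs of $I$ over those states.

This yields a stop $w_i$ for the smaller problem. It contains $i$ and is reachable from $\pi$ in fewer than $k+T'\le T$ switches. Since $w_i$ is not an $(F,I)$-stop, $h_F(w_i)$ is defined, nonempty and contained in $I$. It can then be a stop for the smaller problem only if $h_{F\setminus\{s\}}(w_i)=\emptyset$.

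For a given MDP, define

$$J_i=\max\{J(w): i\in w,\ w\text{ agrees with }\pi\text{ outside }F\}.$$

If the MDP matches $h$ at $w_i$, then no action at a state of $F\setminus\{s\}$ has positive advantage at $w_i$. By (F2),

$$J(w_i)=J_i. \tag{3}$$

*Step 3, case (a).* By Step 1 with $u=\pi$, there is a state $s$ such that the set $X$ of all pairs of $I$ at $s$ lies in $R(\pi)$. By Step 2, for each $i\in X$ the report $h(w_i)$ contains some $i'\in X$.

Since $|X|\le A\le c$, one MDP matches $h$ at all the policies $w_i$ with $i\in X$. In this MDP, (3) and (F1) give

$$J_i=J(w_i)<J(w_i[i'])\le J_{i'}.$$

This is impossible for the $i\in X$ that maximizes $J_i$.

*Step 3, case (b).* Let $i\in R(\pi)$. Since $2k+T'\le T$, Step 1 applies to both $\pi$ and $w_i$. Therefore

$$|R(\pi)|+|R(w_i)\setminus w_i|\ge(n+2^{j-1})+2^{j-1}>|I|.$$

Both sets lie in $I$, so they share a pair $i'$. Hence there is an $F$-path with between 1 and $k$ switches from $w_i$ to a policy containing $i'\in R(\pi)$. Fix one such path for each $i$.

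These paths make switches at no more than $SAk\le c$ policies in total, and these policies include every $w_i$. One MDP matches $h$ at all of them. In this MDP every one of the switches is improving, so (3) and (F1) give $J_i<J_{i'}$ for all $i\in R(\pi)$. This is impossible for the $i\in R(\pi)$ that maximizes $J_i$. □

**Proof of Theorem 3.** Apply Theorem 1(a) with whichever pair $(c,D)$ from Lemma 3 gives the smaller bound. For fixed $A$, we have $\binom{S+A-1}{S}=O(S^{A-1})$ and $\ln K=O(S^3)$. For the second pair, $(2S+1)^{\lceil\log_2(SA)\rceil}=(SA)^{O(\log S)}$. □

### A.2 Proofs for Section 5

**Proof of Proposition 1.** Let $\pi_\sigma$ be the softmax policy with parameters $\theta_\sigma$. It follows $\sigma$ with probability $1-\xi$ and acts uniformly otherwise, where

$$\xi=\frac{A}{e^L+A-1}\le\frac{\epsilon}{H^2}.$$

Let $\mathcal M_\xi$ be the MDP in which each chosen action is replaced by a uniformly random one with probability $\xi$. The value of $\sigma$ in $\mathcal M_\xi$ is $V^{\pi_\sigma}$. Its advantage at $(s,b)$ is

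$$(1-\xi)\big(Q^{\pi_\sigma}(s,b)-Q^{\pi_\sigma}(s,\sigma(s))\big).$$

The rankings of $Q^{\pi_\sigma}$ therefore determine both types of report for $\mathcal M_\xi$. Moreover, update (2) with $a=\sigma(s)$ maps $\theta_\sigma$ exactly to $\theta_{\sigma'}$, where $\sigma'=\sigma[(s,b)]$.

Run the consensus rule on $\mathcal M_\xi$. After at most $T$ monotone updates it reaches a policy $\sigma$ that is optimal in $\mathcal M_\xi$. Let $\sigma^*$ be optimal in $\mathcal M$. Since $0\le V^*(s)-Q^*(s,a)\le H$, the performance difference identity gives

$$V^{\pi_\sigma}\ge V^{\pi_{\sigma^*}}\ge V^*-\xi H^2\ge V^*-\epsilon.$$

For bounded steps, replace a switch from $a$ to $b$ by the segment $\pi_t=(1-t)\pi_\sigma+t\pi_{\sigma'}$, with logits $\ln\big((e^L+A-1)\pi_t\big)$. One logit rises from 0 to $L$, one falls from $L$ to 0, and the others are constant. This curve has $\ell_1$ length $2L$, so it splits into $\lceil2L/\alpha\rceil$ admissible steps.

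It remains to check that these steps are monotone. For $t>0$, the policy improvement theorem gives $J(\pi_t)>J(\pi_0)$. If $Q^{\pi_t}(s,b)\le Q^{\pi_t}(s,a)$, the same theorem would give $J(\pi_0)\ge J(\pi_t)$. So $b$ remains strictly better than $a$ along the whole segment, and every step improves the policy. □

**Proof of Proposition 2.** The value of a maximizer's policy $\pi$ is the fixed point of the operator that follows $\pi$ at the maximizer's states and minimizes over actions elsewhere. This operator is monotone and is a contraction, so (F1) and (F2) hold. The proofs of Lemmas 2 and 3 and of Theorem 1 use only these two facts and the bound on the number of tables.

To count tables, view the game as an MDP in which a single player controls all states. A minimizer's policy $\tau$ is a best response to $\pi$ exactly when no action at a minimizer's state has negative advantage under the joint policy $(\pi,\tau)$. The sign pattern of Lemma 1 therefore identifies a best response to each $\pi$, and then determines the report at $\pi$. Hence there are at most $K$ tables. □

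**Proof of Proposition 3.** Let $\mathcal V$ be the set of $\ell$-bit descriptions of MDPs that agree with all reports so far. Membership in $\mathcal V$ can be checked in time polynomial in $\ell$ and the number of reports. By [24], an NP oracle lets us sample uniformly from such a set in expected polynomial time.

In each round, draw $\lceil8\ln(2A^S)\rceil$ independent members of $\mathcal V$. Let $h(u)$ be the report, including its zero advantages, given by a strict majority of these members, if there is one. This forecast is 2-consistent, and each entry can be computed in polynomial time. Follow a path given by Lemma 2 until a surprise occurs or an optimal policy is reached.

*Number of switches.* At each policy, at most one report is shared by more than $3/4$ of $\mathcal V$. By Hoeffding's inequality and a union bound over the $A^S$ policies, all such reports are entries of $h$ with probability at least $1/2$. In that event, a surprise multiplies $|\mathcal V|$ by at most $3/4$. Since $1\le|\mathcal V|\le2^\ell$, the expected number of rounds is $O(\ell)$. Each round has at most $S$ switches.

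*Finding the path.* Call $w$ a *majority optimum* of a set of pairs $I$ if, for a strict majority of the members, $w$ is the lexicographically first optimal policy among those inside $I$. Linear programming finds a majority optimum, or shows that there is none, in polynomial time. We use two observations.

1. Suppose that $I$ has a majority optimum $w$. Starting from a policy inside $I$, switch to actions of $w$ for as long as $h$ offers one. This takes at most $n(I)$ switches and ends at some $u$. If $h(u)$ is defined, some member both matches $h$ at $u$ and has $w$ optimal in $I$. By (F2), $u$ is also optimal in $I$ for that member, so by (F1) $h(u)$ offers no switch in $I$. This walk therefore satisfies the inductive claim in the proof of Lemma 2.

2. Suppose that $u\subseteq I$ and that $h(u)$ is defined and offers no switch in $I$. For each member that matches $h$ at $u$, the optimal policies inside $I$ are those that use only pairs with zero advantage at $u$. These members form a majority and share the same zero advantages. So $I$ has a majority optimum.

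Now run the recursion in the proof of Lemma 2 with two shortcuts. Whenever the current set $I$ has a majority optimum, use the walk from the first observation. As soon as any path reaches a policy where $h$ is undefined, return from all enclosing calls.

By the second observation, a call whose set has no majority optimum can end only at a policy where $h$ is undefined. Each call therefore has at most one child that recurses further. The depth is at most $SA$, so the path is found in polynomial time. □
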